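# Converse theorems for uniform convergence of gamma kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**
Funke and Hirukawa (2025) bound the uniform error of product gamma kernel estimators on sets expanding to the nonnegative orthant. This paper determines how far their smoothness condition can be weakened and their rate improved. For every bounded continuous target on the $d$-dimensional orthant and every vector of smoothing parameters, the uniform bias is shown to be equivalent to a Gaussian smoothing bias in dimension $4d$. For bounded design densities and responses with an exponential moment, we obtain a necessary and sufficient condition for their rate. Over balls of bounded densities satisfying this condition, the gamma estimator is rate minimax for every amount of trimming, including none. For nonrandom smoothing parameters in the usual range, we identify the bounded continuous densities for which Stone's rate survives on expanding sets, and show that none has a faster rate. For $d\ge2$, an example attains Stone's rate only if the smoothing parameters agree up to a relative error $O(1/\ln n)$.

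**Keywords** Gamma kernel · Maxiset · Minimax lower bound · Saturation · Strong converse inequality · Uniform convergence

## 1 Introduction

Incomes, insurance losses and durations are nonnegative, and their distributions often pile up near zero and thin out slowly. The gamma kernel of Chen (2000) is a standard tool for such data, because it puts no weight on negative values and widens away from the origin. The kernel and its product version are

$$
K_{x,b}(u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad 
\mathbb K_{\mathbf x,\mathbf b}(\mathbf u)=\prod_{j=1}^dK_{x_j,b_j}(u_j).
$$

Let $\mathbf X$ have density $f$ on $\mathbb O=(0,\infty)^d$, and put $m(\mathbf x)=E(Y|\mathbf X=\mathbf x)$ and $g=mf$. The sample average functional and its mean are

$$
\hat g(\mathbf x)=\frac1n\sum_{i=1}^nY_i\mathbb K_{\mathbf x,\mathbf b}(\mathbf X_i),\qquad 
\mathsf G_{\mathbf b}g(\mathbf x)=\int g(\mathbf u)\mathbb K_{\mathbf x,\mathbf b}(\mathbf u)\,d\mathbf u .
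$$

The choice $Y\equiv1$ gives the density estimator $\hat f$.

Write $\pi(\mathbf x)=\prod_jx_j$ and $\mathbb S=\mathbb S(\boldsymbol\eta)=\mathbb O\cap\prod_j[\eta_j,\eta_j^{-1}]$. Theorem 1 of Funke and Hirukawa (2025), hereafter FH, states that

$$
\sup_{\mathbb S}|\hat g-g|=O_p(\delta_n),\qquad 
\delta_n=\sum_{j=1}^db_j+\sqrt{\frac{\ln n}{n\sqrt{\pi(\mathbf b)\pi(\boldsymbol\eta)}}}. \tag{1}
$$

Their Assumption 2 requires the second derivatives of $f$ and $g$ to be Lipschitz and to decay faster than quadratically. On a fixed set, (1) yields Stone's (1983) rate $b^*=(\ln n/n)^{2/(4+d)}$. On expanding sets it yields a slower one. FH give no converse, so it remains to ask which smoothness is needed and whether the slowdown can be avoided.

This paper makes four contributions. First, Theorem 1 gives the exact order of the uniform bias for each bounded continuous $g$ and each $\mathbf b$. Ditzian and Ivanov (1993) call such a lower bound a strong converse inequality of type A. Totik (1994) and Knoop and Zhou (1994, 1995) proved inequalities of this type for Bernstein operators. Adell and Sangüesa (1999) and Sangüesa (2002) treated other univariate operators, including gamma operators whose shape parameter does not depend on $x$. To our knowledge, none is available for Chen's kernel, even for $d=1$. We borrow from Knoop and Zhou the idea of absorbing a Taylor remainder by iterating the operator. The estimates that this requires come from viewing the iterates as a branching process of the kind studied by Jiřina (1958), with immigration.

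Second, Theorem 2 replaces Assumption 2 of FH by a necessary and sufficient condition. This is a maxiset result; see Bertin and Rivoirard (2009) for convolution kernels under uniform loss. Consistency of $\hat f$ on compact sets under continuity alone, for $d=1$, goes back to Bouezmarni and Scaillet (2005).

Third, Theorem 3 shows that no estimator avoids the slowdown over the resulting class, and Theorem 4 identifies the individual densities for which $\hat f$ avoids it. Over ordinary Hölder classes, Ouimet (2026) proves that $\hat f$ is not minimax in $L^p$ for $4\le p<\infty$, as Bertin and Klutchnikoff (2011) did for the beta kernel. We show that it is minimax even under uniform loss over the classes determined by its own bias.

Fourth, Theorem 5 shows that reducing one smoothing parameter can increase the bias by an unbounded factor, and it gives the sharp order of that factor.

Section 2 states the main results, Section 3 applies them, and Section 4 presents the example. Section 5 concludes. Proofs are in the Appendix.

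We use the following notation. The space of bounded continuous functions on $\mathbb O$ is $\mathcal C$. We write $\|h\|_B=\sup_B|h|$ and $\|h\|=\|h\|_{\mathbb O}$. Derivatives are taken in the sense of distributions on $\mathbb O$. The norm of a distribution is its essential supremum norm, and is infinite if it is not a bounded function. A *box* is an open rectangle with compact closure in $\mathbb O$. We put $\bar b=\max_jb_j$, $\underline b=\min_jb_j$ and $\mathbf 1=(1,\dots,1)$, and vector inequalities are coordinatewise. Tuning parameters are nonrandom, and $0\le\eta_j\le1/2$, with $\mathbb S(\mathbf 0)=\mathbb O$. The positive constants $c,C$ may change from line to line.

## 2 Main results

### 2.1 Exact order of the uniform bias

Define

$$
\mathsf L_jg=\tfrac12\partial_j^2(x_jg)=\partial_jg+\tfrac12x_j\partial_j^2g,\qquad 
\mathsf A_{\mathbf b}=\sum_jb_j\mathsf L_j,
$$

$$
\mathcal K(g,\mathbf b)=\inf_{u\in\mathcal C}\big\{\|g-u\|+\|\mathsf A_{\mathbf b}u\|\big\}.
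$$

For smooth $g$, $\mathsf A_{\mathbf b}g$ is the familiar leading bias term.

The operator $8\mathsf L_j$ is the radial Laplacian of $\mathbb R^4$, written in the squared radius. We therefore lift $g$ to the function $g^\sharp(z_1,\dots,z_d)=g(|z_1|^2,\dots,|z_d|^2)$, where $z_j\in\mathbb R^4$. With independent standard normal vectors $N_j\in\mathbb R^4$, put

$$
\mathsf P_{\mathbf b}g(\mathbf x)=Eg^\sharp\big(z_1+\tfrac12\sqrt{b_1}N_1,\dots,z_d+\tfrac12\sqrt{b_d}N_d\big),\qquad |z_j|^2=x_j .
$$

Thus $\mathsf P_{\mathbf b}g-g$ is the bias of an ordinary Gaussian kernel applied to $g^\sharp$.

**Theorem 1** *The following hold for all $g\in\mathcal C$ and all $\mathbf b\in\mathbb O$, with constants that depend only on $d$.*

*(i) On the whole orthant,*

$$
\|\mathsf G_{\mathbf b}g-g\|\asymp\mathcal K(g,\mathbf b)\asymp\|\mathsf P_{\mathbf b}g-g\|. \tag{2}
$$

*(ii) If all $\eta_j>0$ and $\rho=\max_jb_j/\eta_j$, then*

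$$
\|\mathsf P_{\mathbf b}g-g\|_{\mathbb S(2\boldsymbol\eta)}\le C\big\{\|\mathsf G_{\mathbf b}g-g\|_{\mathbb S(\boldsymbol\eta)}+\rho\|g\|\big\}. \tag{3}
$$

*The same holds with $\mathsf P_{\mathbf b}$ and $\mathsf G_{\mathbf b}$ interchanged.*

The lower bound in (2) holds at each single $\mathbf b$, however unequal its coordinates. It involves no limit and no supremum over smaller smoothing parameters. For $d\ge2$, the upper bound also requires more than a Taylor expansion, because $\|\mathsf A_{\mathbf b}u\|$ does not control the individual terms $\|\mathsf L_ju\|$.

### 2.2 The weakest smoothness condition for the sample average functional

**Assumption 1** The pairs $(Y_i,\mathbf X_i)$ are i.i.d., $f$ and $g$ are continuous on $\mathbb O$, and $E(e^{|Y|/M}|\mathbf X=\mathbf x)f(\mathbf x)\le M$ on $\mathbb O$ for some $M>0$.

**Assumption W** The positive sequences $b_j,\eta_j$ and $\delta_n$ tend to zero. The ratios $b_j/\eta_j$ are all of the same order, which is $o(\min_j\eta_j^2)$.

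Assumption W restates Assumption 4W of FH. Assumption 1 implies $f,g\in\mathcal C$, and in density estimation it requires nothing more. For general $Y$, its moment condition is stronger than the $2+\delta$ moments of FH. We do not study how far that condition can be relaxed.

**Theorem 2** *Let Assumption 1 hold.*

*(i) Fix $\mathbf w\in\mathbb O$. The bound (1) holds for all sequences that satisfy Assumption W with $\mathbf b$ proportional to $\mathbf w$ if and only if $\|\mathsf A_{\mathbf w}g\|<\infty$.*

*(ii) The bound (1) holds for all sequences that satisfy Assumption W if and only if*

$$
\|\partial_j^2(x_jg)\|<\infty,\qquad j=1,\dots,d. \tag{4}
$$

*(iii) Under (4),*

$$
\|\mathsf G_{\mathbf b}g-g\|\le\sum_jb_j\|\mathsf L_jg\|\quad\text{for all }\mathbf b, \tag{5}
$$

*and (1) holds whenever $\mathbf b\le\boldsymbol\eta$ and $\delta_n\to0$.*

Condition (4) involves neither mixed derivatives nor continuity of second derivatives. It admits the density proportional to $xe^{-x}(2+\sin\ln x)$, which has no derivative at the origin. A gamma density satisfies (4) exactly when its shape is $1$ or at least $2$. Assumption 2 of FH requires a shape of $1,2,3$ or at least $4$.

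## 3 Applications

### 3.1 Density estimation

For $0<s\le2$ and $L>0$, let $\mathcal F_s(L)$ consist of the densities $f\in\mathcal C$ such that $\|f\|\le L$ and $\mathcal K(f,t\mathbf 1)\le Lt^{s/2}$ for all $t>0$. By Theorem 1, a density in $\mathcal C$ has uniform bias $O(b^{s/2})$ at $\mathbf b=b\mathbf 1$ exactly when it lies in some $\mathcal F_s(L)$. For $s<2$, the classical theory of the heat semigroup identifies this condition with Hölder–Zygmund smoothness of order $s$ of $f^\sharp$ (Butzer and Berens, 1967). The proofs do not use this identification.

Put

$$
\kappa(\mathbf x)=\sqrt{\pi(\mathbf x+\mathbf b)/\pi(\mathbf b)},\qquad 
v(\mathbf x)=\pi(\mathbf b)\kappa(\mathbf x),\qquad 
\ell(\mathbf x)=1+\ln\kappa(\mathbf x). \tag{6}
$$

Here $v(\mathbf x)$ is the effective volume of the kernel at $\mathbf x$. Let $b_n$ be the unique solution $b>0$ of

$$
nb^sv(\boldsymbol\eta)=\ell(\boldsymbol\eta),\qquad\mathbf b=b\mathbf 1. \tag{7}
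$$

**Theorem 3** *Let $0<s\le2$ and $L>0$. For all large $n$, uniformly in $\boldsymbol\eta\in[0,1/2]^d$,*

$$
\inf_{\tilde f}\sup_{f\in\mathcal F_s(L)}E\|\tilde f-f\|_{\mathbb S}\asymp\sup_{f\in\mathcal F_s(L)}E\|\hat f-f\|_{\mathbb S}\asymp b_n^{s/2}.
$$

*The infimum is over all estimators based on $n$ i.i.d. observations, and $\hat f$ uses $\mathbf b=b_n\mathbf 1$. For $s=2$, the same holds over the subclass on which $\sum_j\|\mathsf L_jf\|\le L$.*

Without trimming, the rate is $n^{-s/(2s+2d)}$, with no logarithm. If $\min_j\eta_j\ge b_n^{1-\epsilon}$ for some fixed $\epsilon>0$, the rate is

$$
\left(\frac{\ln n}{n\sqrt{\pi(\boldsymbol\eta)}}\right)^{s/(2s+d)} .
$$

For $s=2$, this is the order of $\min_{\mathbf b}\delta_n$. In particular, the choice $\eta_j\asymp b_n^{(1-\lambda)/3}$ made by FH gives their rate $(\ln n/n)^{6/\{12+d(4-\lambda)\}}$. No estimator improves on that rate over balls of the class (4).

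These balls contain densities that violate Assumption 2 of FH, so other estimators may be faster under that assumption. The next theorem treats $\hat f$ at each fixed density, however smooth. Call $(\mathbf b,\boldsymbol\eta)$ *admissible* if $\bar b\to0$, $\max_j\eta_j\to0$ and $n\sqrt{\pi(\mathbf b)}/\ln n\to\infty$. Assumption W implies admissibility.

**Theorem 4** *Let the observations be i.i.d. with density $f\in\mathcal C$.*

*(i) There is $c>0$ such that $\Pr(\|\hat f-f\|_{\mathbb S}\ge cb^*)\to1$ for every admissible sequence.*

*(ii) Some admissible sequence gives $\|\hat f-f\|_{\mathbb S}=O_p(b^*)$ if and only if*

$$
\|\mathsf A_{\mathbf w}f\|<\infty\ \text{ for some }\mathbf w\in\mathbb O,\qquad\text{and}\qquad
\sup_{\mathbf x\in\mathbb O}\frac{f(\mathbf x)}{\sqrt{\pi(\mathbf x)}}<\infty. \tag{8}
$$

*(iii) Under (8), the choice $\mathbf b=b^*\mathbf w$ gives this rate whenever $\boldsymbol\eta\ge\mathbf b$ and $\pi(\boldsymbol\eta)\ge b^{*2}$. If $d\le2$, it gives this rate on all of $\mathbb O$.*

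Thus, for $d\le2$, if Stone's rate is attainable on sets that expand arbitrarily slowly, then it is attainable with no trimming.

### 3.2 Regression estimation

Let $\hat m=\hat g/\hat f$ be the Nadaraya–Watson estimator, and let $r_n=\inf_{\mathbb S}f$.

**Corollary 1** *Let Assumption 1 hold. Suppose that $m$ is bounded and that $f$ is positive on $\mathbb O$ and satisfies (4). Then $\|f\cdot(\hat m-m)\|_{\mathbb S}=O_p(\delta_n)$ for all sequences satisfying Assumption W and $\delta_n/r_n\to0$ if and only if $g$ satisfies (4).*

This weighted bound implies the rate $\delta_n/r_n$ that FH state for $\hat m$.

## 4 An example with unequal smoothing parameters

FH allow a separate smoothing parameter in each coordinate. By (2), multiplying all of them by a common factor $t\le1$ increases the uniform bias by at most a constant factor. This fails if only some of them are reduced.

**Theorem 5** *(i) Let $g\in\mathcal C$, $\mathbf b'\le\mathbf b$ and $\beta=\|\mathsf G_{\mathbf b}g-g\|>0$. Then, with $C$ depending only on $d$,*

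$$
\|\mathsf G_{\mathbf b'}g-g\|\le C\beta\ln(e+\|g\|/\beta).
$$

*(ii) For each $d\ge2$ there is a continuously differentiable density $f$ with compact support in $\mathbb O$ that satisfies (8) with $\mathbf w=\mathbf 1$ and has the following property. For all sufficiently small $\bar b$ and $\max_j\eta_j$,*

$$
\|\mathsf G_{\mathbf b}f-f\|_{\mathbb S}\asymp\bar b+(\bar b-\underline b)\ln(1/\bar b). \tag{9}
$$

*(iii) For this density and admissible sequences, $\|\hat f-f\|_{\mathbb S}=O_p(b^*)$ requires $\underline b/\bar b=1+O(1/\ln n)$. If $\limsup\underline b/\bar b<1$, then $\|\hat f-f\|_{\mathbb S}\ge cb^*(\ln n)^{d/(4+d)}$ with probability tending to one.*

In the example, the bias has order $b$ at $(b,\dots,b)$ and order $b\ln(1/b)$ at $(b/2,b,\dots,b)$. Part (i) is therefore sharp. Changing the unit of one variable amounts to rescaling its smoothing parameter. With a common smoothing parameter, the best attainable rate can thus depend on the units of measurement.

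The example is built from the classical function $(y_1^2-y_2^2)\ln|\mathbf y|$, whose Laplacian is bounded although its second derivatives are not. See de Leeuw and Mirkil (1964) for the general phenomenon.

## 5 Conclusion

Although the gamma kernel has no location-scale form, its uniform bias is equivalent to that of a Gaussian kernel in four times the dimension. Under Assumption 1, condition (4) is exactly the smoothness that the bound of FH needs. Over balls of densities with that smoothness, their optimized rate cannot be improved by any estimator. Almost sure rates, data-driven smoothing parameters and local linear estimation are not covered here.

## Appendix

### A.1 Proof of Theorem 1

Replacing $g(\mathbf x)$ by $g(b_1x_1,\dots,b_dx_d)$ turns $\mathsf G_{\mathbf b},\mathsf P_{\mathbf b},\mathsf A_{\mathbf b}$ into $\mathsf G_{\mathbf 1},\mathsf P_{\mathbf 1},\mathsf A_{\mathbf 1}$. We may therefore take $\mathbf b=\mathbf 1$. Write

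$$
\mathsf G=\mathsf G_{\mathbf 1},\quad \mathsf A=\mathsf A_{\mathbf 1},\quad \mathsf P_t=\mathsf P_{t\mathbf 1},\quad \mathsf R=\mathsf G-\mathsf I-\mathsf A,\quad \mathcal K(g)=\mathcal K(g,\mathbf 1).
$$

For integers $r\ge1$ and for $t\ge0$, define

$$
[u]_{r,t}=\max_{|\alpha|=r}\ \sup_{\mathbf x\in\mathbb O}\ |\partial^\alpha u(\mathbf x)|\prod_j(x_j+t)^{\alpha_j/2}.
$$

Two lemmata are needed, one for each smoother. In both, $h$ is any bounded measurable function, and $\Delta_j$ is the Laplacian in $z_j$.

**Lemma 1** *(i) Let $\mathbf w\in[0,\infty)^d$, $u\in\mathcal C$ and $\|\mathsf A_{\mathbf w}u\|<\infty$. Then $\sum_jw_j\Delta_ju^\sharp=8(\mathsf A_{\mathbf w}u)^\sharp$ as distributions on $\mathbb R^{4d}$. If $\mathbf w=\mathbf 1$, then $\mathsf A\mathsf P_tu=\mathsf P_t\mathsf Au$ and $\mathsf P_tu-u=\int_0^t\mathsf P_\tau\mathsf Au\,d\tau$.*

*(ii) For $t>0$, $[\mathsf P_th]_{r,t}\le C_rt^{-r/2}\|h\|$. In particular, $\|\mathsf L_j\mathsf P_th\|\le C\|h\|/t$.*

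**Lemma 2** *(i) For $r\le3$, $[\mathsf Gh]_{r,1}\le C\|h\|$. If $h$ is continuously differentiable, then also $[\mathsf Gh]_{r,1}\le C[h]_{1,0}$.*

*(ii) If $u$ and all its derivatives are bounded, then the same is true of $\mathsf Gu$, and $[\mathsf Gu]_{r,t}\le[u]_{r,t}$ for $t>0$.*

*(iii) There are numbers $\epsilon_k\le1$ with $\epsilon_k\to0$ such that $[\mathsf G^{k+1}h]_{1,0}\le C\epsilon_k\|h\|$ for $k\ge1$.*

*(iv) For smooth bounded $u$ and $t\ge1$, $\|\mathsf Ru\|\le C(t^{-1}[u]_{2,t}+[u]_{3,t})$.*

#### A.1.1 Proof of Lemma 1

*Proof of (i).* For smooth $u$, the chain rule gives $\Delta_ju^\sharp=8(\mathsf L_ju)^\sharp$. Off the set $\bigcup_j\{z_j=0\}$, the map $z\mapsto(|z_j|^2)_j$ is a submersion, so the identity holds there for distributions too.

To cross this set, multiply a test function by $\prod_j\zeta(z_j/\epsilon)$, where $\zeta$ is smooth, vanishes near $0$ and equals $1$ outside the unit ball. The additional terms are $O(\epsilon^{-2})$ on a set of measure $O(\epsilon^4)$. Their contribution vanishes as $\epsilon\to0$, because $u^\sharp$ and $(\mathsf A_{\mathbf w}u)^\sharp$ are bounded. The remaining claims follow because $\mathsf P_t$ acts on lifts as the heat semigroup with generator $\frac18\sum_j\Delta_j$.

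*Proof of (ii).* Let $\mathrm{Po}_\lambda(y)=\lambda^ye^{-\lambda}/\Gamma(y+1)$. We have

$$
\sum_{i\ge0}\mathrm{Po}_{\lambda+a}(i)\,\mathrm{Po}_{\lambda+a'}(i)/\mathrm{Po}_\lambda(i)=e^{aa'/\lambda}.
$$

Differentiate $r$ times in each of $a,a'$ at zero and apply the Cauchy–Schwarz inequality. Together with $\partial_\lambda\mathrm{Po}_\lambda(i)=\mathrm{Po}_\lambda(i-1)-\mathrm{Po}_\lambda(i)$, this gives

$$
\sum_{i\ge0}|\partial_\lambda^r\mathrm{Po}_\lambda(i)|\le\min\{2^r,\sqrt{r!}\,\lambda^{-r/2}\}. \tag{10}
$$

In one coordinate, the kernel of $\mathsf P_t$ is a scaled noncentral chi-square law. It is the mixture, with weights $\mathrm{Po}_{2x/t}(i)$, of the gamma laws with shape $i+2$ and scale $t/2$. By (10), its $r$th derivative in $x$ has total variation at most $C_rt^{-r/2}(x+t)^{-r/2}$. Take the product over the coordinates. □

#### A.1.2 Proof of Lemma 2

Let $\boldsymbol\xi$ have density $\mathbb K_{\mathbf x,\mathbf 1}$.

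*Proof of (i).* In one coordinate, put $a=x+1$ and $S=\ln\xi-\Psi(a)$, where $\Psi$ is the digamma function. For $|\tau|\le a/2$,

$$
\ln Ee^{\tau S}=\ln\Gamma(a+\tau)-\ln\Gamma(a)-\tau\Psi(a)\le\tfrac12\tau^2\Psi'(a/2)\le3\tau^2/a .
$$

Consequently,

$$
Ee^{\pm\sqrt aS/2}\le C,\qquad E|\sqrt aS|^p\le(Cp)^p\quad(p\ge1). \tag{11}
$$

For $r=1,2,3$, the ratios $\partial_x^rK_{x,1}(\xi)/K_{x,1}(\xi)$ are $S$, $S^2-\Psi'(a)$ and $S^3-3S\Psi'(a)-\Psi''(a)$. They have mean zero and $L^2$ norm $O(a^{-r/2})$. The Cauchy–Schwarz inequality gives

$$
[\mathsf Gh]_{r,1}^2\le C\sup_{\mathbf x}E\{h(\boldsymbol\xi)-h(\mathbf x)\}^2 .
$$

This proves the first bound. For the second, note that $|h(\boldsymbol\xi)-h(\mathbf x)|\le2[h]_{1,0}\sum_j|\sqrt{\xi_j}-\sqrt{x_j}|$ and $E(\sqrt{\xi_j}-\sqrt{x_j})^2\le4$. Hence

$$
E\{h(\boldsymbol\xi)-h(\mathbf x)\}^2\le C[h]_{1,0}^2. \tag{12}
$$

*Proof of (ii).* Let $Z$ be a subordinator with no drift, finite mean and Lévy measure $\nu$. For $u$ bounded with two bounded derivatives, the generator formula reads

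$$
\frac d{dx}Eu(w+Z_x)=\int E\{u(w+Z_x+y)-u(w+Z_x)\}\,\nu(dy). \tag{13}
$$

In one coordinate, $\xi$ is an exponential variable plus an independent gamma subordinator at time $x$, for which $\nu(dy)=y^{-1}e^{-y}dy$. Thus $(\mathsf Gu)'(x)=Eu'(\xi+V)$, where $V$ is the product of independent uniform and standard exponential variables and is independent of $\xi$. Formulae of this kind appear in Adell and Lekuona (2000).

Iterating gives $\partial^\alpha\mathsf Gu(\mathbf x)=E\partial^\alpha u(\boldsymbol\xi+\mathbf V)$. The coordinates of $\mathbf V$ are independent, and the $j$th is a sum of $\alpha_j$ independent copies of $V$. It remains to show, for a sum $V_r$ of $r\ge1$ copies, that

$$
E(\xi+V_r+t)^{-r/2}\le(x+t)^{-r/2}.
$$

Put $\mu=\ln(1+\lambda)\le\lambda$, so that $Ee^{-\lambda V}=\mu/\lambda$ and $d\mu=d\lambda/(1+\lambda)$. Then

$$
\begin{aligned}
\Gamma(r/2)\,E(\xi+V_r+t)^{-r/2}
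&=\int_0^\infty\lambda^{r/2-1}e^{-\lambda t}(\mu/\lambda)^r(1+\lambda)^{-x-1}d\lambda\\
&=\int_0^\infty\mu^{r/2-1}(\mu/\lambda)^{r/2+1}e^{-\lambda t-\mu x}d\mu\\
&\le\int_0^\infty\mu^{r/2-1}e^{-\mu(x+t)}d\mu=\Gamma(r/2)(x+t)^{-r/2}.
\end{aligned}
$$

*Proof of (iii).* The operator $\mathsf G$ is a product of commuting contractions, one for each coordinate. It therefore suffices to treat $d=1$.

Let $\psi_k$ be the $k$-fold composition of $\lambda\mapsto\ln(1+\lambda)$. By induction, the kernel of $\mathsf G^k$ at $x$ has Laplace transform $e^{-x\psi_k(\lambda)}Ee^{-\lambda W}$, where $W$ follows the kernel at $x=0$. Bernstein functions are closed under composition (Schilling et al., 2012, Chap. 3). Moreover, $\psi_k(0)=0$, $\psi_k'(0)=1$ and $\psi_k(\lambda)=o(\lambda)$ at infinity. Hence $\psi_k(\lambda)=\int(1-e^{-\lambda y})\nu_k(dy)$ for a Lévy measure $\nu_k$ with first moment one. Put $\Lambda=\psi_k(1)$. It decreases to the only fixed point of $\ln(1+\lambda)$, which is $0$.

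Split $\nu_k$ into $(1-e^{-y})\nu_k$ and $e^{-y}\nu_k$, and let $Z'$ and $Z''$ be the corresponding subordinators, with $W,Z',Z''$ independent. Then $Z'$ is compound Poisson with rate $\Lambda$, and $\int ye^{-y}\nu_k(dy)\le\Lambda$. With $u=\mathsf Gh$,

$$
\mathsf G^{k+1}h(x)=F(x,x),\qquad F(x',x'')=Eu(W+Z'_{x'}+Z''_{x''}).
$$

By (13), $F$ is continuously differentiable. Conditioning on the number of jumps of $Z'$ and using (10) gives $|\partial F/\partial x'|\le\sqrt{\Lambda/x'}\,\|h\|$.

By part (i), $|u'(y)|\le C\|h\|y^{-1/2}$. At $x'=x''=x$, formula (13) therefore gives

$$
|\partial F/\partial x''|\le C\Lambda\|h\|\,E(W+Z'_x+Z''_x)^{-1/2}\le C\Lambda\|h\|x^{-1/2}.
$$

The last step uses Jensen's inequality and the fact that $\mathsf G$, hence also $\mathsf G^k$, fixes the function $1/x$. Take $\epsilon_k=\sqrt\Lambda$.

*Proof of (iv).* Put $\mathbf D=\boldsymbol\xi-\mathbf x$. Then $ED_j=1$, $ED_j^2=x_j+2$ and $ED_j^4\le24(x_j+1)^2$. Taylor's formula gives

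$$
\mathsf Ru(\mathbf x)=\sum_{i\le j}\partial_i\partial_ju(\mathbf x)+\sum_{|\alpha|=3}\frac3{\alpha!}\,E\Big\{\mathbf D^\alpha\!\int_0^1(1-\tau)^2\partial^\alpha u(\mathbf x+\tau\mathbf D)\,d\tau\Big\}.
$$

The first sum is bounded by $Ct^{-1}[u]_{2,t}$. Since $x_j+\tau D_j+t\ge(1-\tau)(x_j+1)$, the second is bounded by $C[u]_{3,t}$. □

#### A.1.3 Proof of Theorem 1

*Proof of (i).* Writing $g=(g-u)+u$ and applying Lemma 1 gives

$$
\|\mathsf P_1g-g\|+\|\mathsf A\mathsf P_1g\|\le C\mathcal K(g). \tag{14}
$$

*Step 1: remainder bounds.* Lemma 2(iv), Lemma 2(ii) and Lemma 1(ii) give

$$
\|\mathsf R\mathsf G^k\mathsf P_th\|\le Ct^{-3/2}\|h\|\qquad(t\ge1,\ k\ge0), \tag{15}
$$

with $C$ independent of $k$. For $k\ge3$, parts (iv), (i) and (iii) of Lemma 2 give $\|\mathsf R\mathsf G^kh\|\le C[\mathsf G^{k-1}h]_{1,0}\le C\epsilon_{k-2}\|h\|$. Thus

$$
\|\mathsf R\mathsf G^k\mathsf P_th\|\le C\min\{\epsilon_{k-2},t^{-3/2}\}\|h\|\qquad(t>0,\ k\ge3). \tag{16}
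$$

*Step 2: the upper bound.* Let $u\in\mathcal C$ with $\|\mathsf Au\|<\infty$. Apply $\mathsf R$ to $\mathsf P_1u=\mathsf P_Tu-\int_1^T\mathsf P_t\mathsf Au\,dt$, use (15) with $k=0$, and let $T\to\infty$. This gives $\|\mathsf R\mathsf P_1u\|\le C\|\mathsf Au\|$. Hence

$$
\|\mathsf Gu-u\|\le2\|u-\mathsf P_1u\|+\|\mathsf A\mathsf P_1u\|+\|\mathsf R\mathsf P_1u\|\le C\|\mathsf Au\|.
$$

Since $\mathsf G$ is a contraction, $\|\mathsf Gg-g\|\le C\mathcal K(g)$ follows.

*Step 3: the lower bound.* For such $u$, apply the integral operator $\mathsf R\mathsf G^k$ to $u=\mathsf P_Tu-\int_0^T\mathsf P_t\mathsf Au\,dt$, and let $T\to\infty$. By (16),

$$
\|\mathsf R\mathsf G^ku\|\le C\epsilon_{k-2}^{1/3}\|\mathsf Au\|.
$$

Fix $k$, depending only on $d$, such that the coefficient is at most $1/2$. Lemma 2(i) gives $\|\mathsf A\mathsf Gh\|\le C\|h\|$, so we may take $u=\mathsf Gg$. Put $\beta=\|\mathsf Gg-g\|$. The identity

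$$
\mathsf Au=\mathsf A\mathsf G(g-\mathsf G^kg)+\mathsf G^{k+1}(\mathsf Gg-g)-\mathsf R\mathsf G^ku
$$

and the bound $\|g-\mathsf G^kg\|\le k\beta$ yield $\|\mathsf Au\|\le(Ck+1)\beta+\frac12\|\mathsf Au\|$. Therefore $\mathcal K(g)\le\|g-u\|+\|\mathsf Au\|\le C\beta$.

*Step 4: the Gaussian smoother.* This case is known (Ditzian and Ivanov, 1993), and the same argument covers it. For $\mathsf R'=\mathsf P_1-\mathsf I-\mathsf A$, we have $\mathsf R'\mathsf P_t=\int_0^1(1-\tau)\mathsf A^2\mathsf P_{t+\tau}\,d\tau$ and $\mathsf A^2\mathsf P_t=(\mathsf A\mathsf P_{t/2})^2$. Hence $\|\mathsf R'\mathsf P_1^k\mathsf P_th\|\le C(k+t)^{-2}\|h\|$. With this bound in place of (16), Step 3 gives $\mathcal K(g)\le C\|\mathsf P_1g-g\|$. Together with (14), this proves (2).

*Proof of (ii).* Let $\mathsf T$ be $\mathsf G$ or $\mathsf P_1$, let $\mathsf T'$ be the other, and write $\mathsf Th(\mathbf x)=Eh(\boldsymbol\xi)$. Inequality (12) also holds for $\mathsf P_1$, because then $|\sqrt{\xi_j}-\sqrt{x_j}|\le|N_j|/2$.

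Let $h\in\mathcal C$. From $\mathsf P_1h=\mathsf P_{1+t}h-\int_0^t\mathsf P_\tau\mathsf A\mathsf P_1h\,d\tau$, Lemma 1(ii) and (14), we get

$$
[\mathsf P_1h]_{1,0}\le C\{t^{-1/2}\|h\|+t^{1/2}\mathcal K(h)\}\qquad(t>0).
$$

Optimize over $t$ and apply (12) to $\mathsf P_1h$. Since $\|h-\mathsf P_1h\|\le C\mathcal K(h)$ and $\mathcal K(h)\le\|h\|$, it follows that

$$
E\{h(\boldsymbol\xi)-h(\mathbf x)\}^2\le C\|h\|\mathcal K(h). \tag{17}
$$

Take a smooth $\theta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. Put $\theta_k(y)=\theta(2^k(y-1))$. In the original coordinates, define

$$
\chi_k(\mathbf x)=\prod_j\theta_k(x_j/\eta_j)\,\theta_k\big(1/(\eta_jx_j)\big),\qquad k\ge0 .
$$

Then $\chi_k$ vanishes off $\mathbb S(\boldsymbol\eta)$, $\chi_0=1$ on $\mathbb S(2\boldsymbol\eta)$, and $\chi_{k+1}=1$ wherever $\chi_k>0$. Also $|x_j^r\partial_j^r\chi_k|\le C2^{rk}$ for $r=1,2$. Rescale these functions and sets so that $\mathbf b=\mathbf 1$. The supports then lie in $\{\min_jx_j\ge1/\rho\}$, so

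$$
[\chi_k]_{1,0}\le C2^k\sqrt\rho,\qquad\|\mathsf A\chi_k\|\le C4^k\rho .
$$

Put $h_k=\chi_kg$ and $U_k=\chi_k(\boldsymbol\xi)-\chi_k(\mathbf x)$. By (12) and part (i), $EU_k^2+|EU_k|\le C4^k\rho$. At any $\mathbf x$,

$$
\begin{aligned}
\mathsf Th_k-h_k={}&\chi_k(\mathsf Tg-g)+E\big[U_k\{h_{k+1}(\boldsymbol\xi)-h_{k+1}(\mathbf x)\}\big]\\
&+h_{k+1}(\mathbf x)EU_k+E\big[U_k\{1-\chi_{k+1}(\boldsymbol\xi)\}g(\boldsymbol\xi)\big].
\end{aligned}
$$

If the last integrand is nonzero, then $\chi_k(\boldsymbol\xi)=0<\chi_k(\mathbf x)$, and so $\chi_{k+1}(\mathbf x)=1$. That integrand is thus bounded by $|U_kU_{k+1}|\,\|g\|$. Write $\beta=\|\mathsf Tg-g\|_{\mathbb S(\boldsymbol\eta)}$. Part (i) and (17) give

$$
\begin{aligned}
\mathcal K(h_k)&\le C\beta+C2^k\sqrt{\rho\|g\|\mathcal K(h_{k+1})}+C4^k\rho\|g\|\\
&\le\tfrac18\mathcal K(h_{k+1})+C\beta+C4^k\rho\|g\|.
\end{aligned}
$$

Because $\mathcal K(h_k)\le\|g\|$, iteration yields $\mathcal K(h_0)\le C(\beta+\rho\|g\|)$. Finally, on $\mathbb S(2\boldsymbol\eta)$,

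$$
|\mathsf T'g-g|\le|\mathsf T'h_0-h_0|+\|g\|\,|\mathsf T'\chi_0-\chi_0|\le C\{\mathcal K(h_0)+\rho\|g\|\}.\qquad\square
$$

### A.2 Proof of Theorem 2

Lemma 3 bounds the stochastic error in the notation of (6). Lemma 4 recovers smoothness from the size of the bias.

**Lemma 3** *Let Assumption 1 hold and put $\omega\equiv1$. If $Y\equiv1$ and $f(\mathbf x)\le M\sqrt{\pi(\mathbf x)}$, one may instead put $\omega(\mathbf x)=\min\{1,\sqrt{\pi(\mathbf x+\mathbf b)}\}$. For $c>0$, let $\mathbb T$ be the set of $\mathbf x\in\mathbb O$ at which either*

*(a) $\mathbf x\ge\mathbf b$ and $nv\omega\ge c\ell$, or*

*(b) $nv\omega\ge c\ell^{4d+1}$.*

*Then*

$$
E\sup_{\mathbb T}\sqrt{\frac{nv}{\ell\omega}}\;|\hat g-\mathsf G_{\mathbf b}g|\le C(c,d,M).
$$

**Lemma 4** *(i) Let $g\in\mathcal C$, $\bar b\to0$ and $\mathbf b/\bar b\to\mathbf w$. For every box $B$,*

$$
\|\mathsf A_{\mathbf w}g\|_B\le\liminf\|\mathsf G_{\mathbf b}g-g\|_B/\bar b .
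$$

*(ii) For every density $f\in\mathcal C$, there are a box $B$ and $c>0$ such that $\|\mathsf G_{\mathbf b}f-f\|_B\ge c\bar b$ whenever $\bar b\le c$.*

#### A.2.1 Proof of Lemma 3

We use Corollary 2 of Latała (1997). After symmetrization, it gives for i.i.d. variables $Z_i$ and $q\ge2$

$$
\Big\|\sum_{i=1}^n(Z_i-EZ_i)\Big\|_{L^q}\le C\sup_{2\le p\le q}\frac qp\Big(\frac nq\Big)^{1/p}\|Z_1\|_{L^p}. \tag{18}
$$

For $\alpha\in\{0,1\}^d$, take

$$
Z=Y\,\partial^\alpha_{\mathbf x}\mathbb K_{\mathbf x,\mathbf b}(\mathbf X)\prod_j\{b_j(x_j+b_j)\}^{\alpha_j/2}
=Y\,\mathbb K_{\mathbf x,\mathbf b}(\mathbf X)\prod_j(\sqrt{a_j}S_j)^{\alpha_j},
$$

where $a_j=x_j/b_j+1$ and $S_j=\ln(X_j/b_j)-\Psi(a_j)$. Stirling's formula gives $\mathbb K_{\mathbf x,\mathbf b}\le C/v$, and Assumption 1 gives $E(|Y|^p|\mathbf X=\mathbf u)f(\mathbf u)\le M(Mp)^p$. By (11),

$$
\|Z\|_{L^p}\le Cp^{\gamma}v^{-1}(v\omega)^{1/p},\qquad\gamma=d+1. \tag{19}
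$$

For the second choice of $\omega$, we have also used the Cauchy–Schwarz inequality and $\int uK_{x,b}(u)\,du=x+b$.

If $\mathbf x\ge\mathbf b$, then (19) holds with $\gamma=1$. To see this, work in one coordinate with $b=1$, $x\ge1$ and $\tau=\sqrt a/2<x$. By (11), $K_{x,1}e^{\pm\tau S}\le CK_{x\pm\tau,1}\le Ca^{-1/2}$. Hence $K_{x,1}|\sqrt aS|\le Ca^{-1/2}$. Bound $p-1$ of the $p$ factors in this way and integrate the last.

Partition $\mathbb O$ into the cells $Q_{\mathbf k}=\mathbb O\cap\prod_j[b_j(k_j-1)^2,b_jk_j^2)$ with integers $k_j\ge1$. On a cell, $v$ and $\omega$ vary by bounded factors, and $\ell\asymp q:=2+2\ln\pi(\mathbf k)$. Put $y=q/(nv\omega)$. By (18) and (19), the centered average of the $Z_i$ has $L^q$ norm at most

$$
C\omega\sup_{2\le p\le q}p^{\gamma-1}y^{1-1/p}.
$$

If the cell meets $\mathbb T$, this is at most $C\omega\sqrt y$. In case (a), this holds because $\gamma=1$ and $y\le C$. In case (b), we have $y\le Cq^{-4d}$, and the terms with $p\ge4$ are at most $Cq^dy^{3/4}\le C\sqrt y$.

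On an interval $I$, $\sup_I|F|\le|I|^{-1}\int_I(|F|+|I||F'|)$. Apply this in each coordinate, noting that the sides of the cell are of order $\sqrt{b_j(x_j+b_j)}$. By Minkowski's inequality, the normalized supremum in the lemma, taken over the cell, has $L^q$ norm at most $C$. For $t\ge e$, it exceeds $Ct$ with probability at most $t^{-q}\le t^{-2}\pi(\mathbf k)^{-2}$. Sum over $\mathbf k$ and integrate over $t$. □

#### A.2.2 Proof of Lemma 4

*Proof of (i).* For $\varphi\in C_c^\infty(0,\infty)$, the adjoint of the univariate operator is

$$
\mathsf G_b^*\varphi(u)=\int_0^\infty\varphi(by)\,\mathrm{Po}_{u/b}(y)\,dy.
$$

Let $I(\lambda)=\int_0^\infty\mathrm{Po}_\lambda(y)\,dy$. For $\lambda\ge1$, $I'(\lambda)=\int_{-1}^0\mathrm{Po}_\lambda(y)\,dy=O(e^{-\lambda})$. The Laplace transform of $I$ is $1/\{(1+t)\ln(1+t)\}$, which is asymptotic to $1/t$ at zero. Hence $I(\lambda)=1+O(e^{-\lambda})$.

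Moreover, $y(y-1)\cdots(y-k+1)\mathrm{Po}_\lambda(y)=\lambda^k\mathrm{Po}_\lambda(y-k)$. The moments of $\mathrm{Po}_\lambda(y)\,dy$ up to order four therefore agree with the Poisson moments up to $O(\lambda^4e^{-\lambda})$. By Taylor's formula,

$$
\mathsf G_b^*\varphi(u)=\varphi(u)+\tfrac12bu\varphi''(u)+O(b^{3/2}),
$$

uniformly on any compact subinterval of $(0,\infty)$. Choose one that contains the support of $\varphi$ in its interior. Outside it, $\mathsf G_b^*\varphi$ has $L^1$ norm $O(b^2)$, by Markov's inequality with fourth moments. The expansion thus holds in $L^1(0,\infty)$.

Now let $\varphi$ be a finite sum of products of univariate test functions, each product supported in $B$. Multiplying the expansions gives

$$
\bar b^{-1}\int\varphi\,(\mathsf G_{\mathbf b}g-g)\to\tfrac12\int g\sum_jw_jx_j\partial_j^2\varphi=\langle\mathsf A_{\mathbf w}g,\varphi\rangle .
$$

The left side is bounded in absolute value by $\|\varphi\|_{L^1}\|\mathsf G_{\mathbf b}g-g\|_B/\bar b$. Such $\varphi$ are dense among the test functions on $B$, so the claim follows by duality.

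*Proof of (ii).* If the claim fails, then part (i), applied along a subsequence, gives $\mathsf A_{\mathbf w}f=0$ for some nonzero $\mathbf w\ge\mathbf 0$. By Lemma 1(i), every mollification of $f^\sharp$ is bounded and, after rescaling, harmonic in the variables $z_j$ with $w_j>0$. By Liouville's theorem, $f$ does not depend on the corresponding $x_j$. This is impossible for a density. □

#### A.2.3 Proof of Theorem 2

For fixed $p\ge1$, the function $(1+\ln\kappa)^p/\kappa$ is decreasing on $[1,\infty)$ up to a constant factor. Hence

$$
\sup_{\mathbb S}\ell^p/v\le C_p\,\ell(\boldsymbol\eta)^p/v(\boldsymbol\eta). \tag{20}
$$

Suppose that $\mathbf b\le\boldsymbol\eta$ and $\delta_n\to0$, as is eventually true under Assumption W. Then $\pi(\mathbf b)\ge n^{-2}$ eventually, so $\ell(\boldsymbol\eta)\le C\ln n$. Lemma 3(a) and (20) give

$$
\|\hat g-\mathsf G_{\mathbf b}g\|_{\mathbb S}=O_p\Bigg(\sqrt{\frac{\ln n}{n\sqrt{\pi(\mathbf b)\pi(\boldsymbol\eta)}}}\Bigg). \tag{21}
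$$

*Sufficiency.* For (i), combine (21) with $\|\mathsf G_{\mathbf b}g-g\|\le C\|\mathsf A_{\mathbf b}g\|$, which follows from (2).

For (ii) and (iii), it remains to prove (5). Fix all coordinates except $x=x_j$. The two functions $\|\mathsf L_jg\|x^2\pm xg$ are convex in $x$. Let $\zeta$ be gamma with shape $x/b_j$ and scale $b_j$. It has mean $x$ and variance $xb_j$, and $E\{\zeta g(\zeta)\}=x\int gK_{x,b_j}$. Jensen's inequality gives

$$
\Big|\int gK_{x,b_j}-g(x)\Big|\le b_j\|\mathsf L_jg\|.
$$

Telescoping over the coordinates proves (5).

*Necessity.* Take $\mathbf b=n^{-1/(4+d)}\mathbf w$ and any common $\eta_j=\eta\to0$ with $\eta\ge1/\ln n$. Assumption W holds, and the right side of (21) is $o_p(\bar b)$. Thus (1) forces $\|\mathsf G_{\mathbf b}g-g\|_{\mathbb S}=O(\bar b)$. Every box eventually lies in $\mathbb S$, so Lemma 4(i) gives $\|\mathsf A_{\mathbf w}g\|<\infty$. This proves (i). Using $d$ linearly independent vectors $\mathbf w$ proves (ii). □

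### A.3 Proofs of Theorems 3 and 4

Both proofs use the standard mixture method (see Tsybakov, 2009, Chap. 2). Let $f_0$ and $f_0+u_1,\dots,f_0+u_J$ be densities, where the $u_i$ have disjoint supports up to null sets. Let $P_0$ be the law of the sample under $f_0$, and let $\bar P$ be the average of the other $J$ laws. Expanding the square gives

$$
\chi^2(\bar P,P_0)=\frac1{J^2}\sum_i\Big\{\Big(1+\int\frac{u_i^2}{f_0}\Big)^n-1\Big\}
\le\frac1J\Big\{\exp\Big(n\max_i\int\frac{u_i^2}{f_0}\Big)-1\Big\}. \tag{22}
$$

The total variation distance is at most $\frac12\sqrt{\chi^2}$.

**Lemma 5** *Let $f\in\mathcal C$ be a density and $B$ a box. For an admissible sequence, put $\tau_n^2=\ln\{1/\pi(\mathbf b)\}/\{n\sqrt{\pi(\mathbf b)}\}$.*

*(i) $\|\hat f-f\|_B\ge\|\mathsf G_{\mathbf b}f-f\|_B-o_p(\tau_n)$.*

*(ii) For each $\mathbf x^0\in B$, with probability tending to one, $\|\hat f-f\|_B\ge c_df(\mathbf x^0)^{1/2}\pi(\mathbf x^0)^{-1/4}\tau_n$. The constant $c_d>0$ depends only on $d$.*

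#### A.3.1 Proof of Lemma 5

On the closure of $B$, $\operatorname{Var}\hat f(\mathbf x)\le C\|f\|/\{nv(\mathbf x)\}=o(\tau_n^2)$. Part (i) follows from Chebyshev's inequality at a point where the absolute bias is largest.

For (ii), assume $f(\mathbf x^0)>0$. Put $\sigma_j=\sqrt{b_jx_j^0}$ and $J=\prod_j\lfloor\sigma_j^{-1/2}\rfloor$, so that $\ln J\sim\frac14\ln\{1/\pi(\mathbf b)\}$. Take a grid $\mathbf x^1,\dots,\mathbf x^J$ that starts at $\mathbf x^0$ and has $\lfloor\sigma_j^{-1/2}\rfloor$ points at spacing $4\sigma_j$ in direction $j$. The grid shrinks to $\mathbf x^0$.

Let $\phi$ be the indicator of $[-1,1]^d$ minus $2^{-d}$ times the indicator of $[-2,2]^d$. Then $\int\phi=0$, and the mean $\mu_d$ of $\phi$ under the standard normal law is positive. With coordinatewise division, set

$$
u_i(\mathbf x)=\pm H\phi\Big(\frac{\mathbf x-\mathbf x^i}{\boldsymbol\sigma}\Big),\qquad 
H^2=\frac{4^{-d-1}f(\mathbf x^0)\ln J}{n\pi(\boldsymbol\sigma)}.
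$$

Choose the sign to agree with that of $(\mathsf G_{\mathbf b}f-f)(\mathbf x^i)$. Admissibility gives $H\to0$. For large $n$, we have $f\ge f(\mathbf x^0)/2$ on the supports, so each $f+u_i$ is a density and $n\int u_i^2/f\le\frac12\ln J$. By (22) with $f_0=f$, $\chi^2(\bar P,P_0)\to0$.

The central limit theorem for gamma variables gives $\mathsf G_{\mathbf b}u_i(\mathbf x^i)=\pm H\{\mu_d+o(1)\}$, uniformly in $i$. Under $f+u_i$, the variable $\hat f(\mathbf x^i)-f(\mathbf x^i)$ therefore has mean at least $H\{\mu_d+o(1)\}$ in absolute value. Its variance is $o(H^2)$. The event $\|\hat f-f\|_B\ge H\mu_d/2$ thus has probability tending to one under $\bar P$, and hence under $P_0$. □

#### A.3.2 Proof of Theorem 3

Write $b=b_n$. Since $nb^{s+d}\le\ell(\boldsymbol\eta)\le C\ln(e+1/b)$, we have $b\to0$ uniformly in $\boldsymbol\eta$. It follows that $nv(\boldsymbol\eta)=b^{-s}\ell(\boldsymbol\eta)\ge c\ell(\boldsymbol\eta)^{4d+1}$. By (20) and Lemma 3(b), $E\|\hat f-\mathsf G_{\mathbf b}f\|_{\mathbb S}\le Cb^{s/2}$. By (2), the bias is at most $CLb^{s/2}$. This proves the upper bound.

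For the lower bound, put $\sigma_j=\sqrt{b(\eta_j+b)}$. The rectangle $\prod_j[\eta_j+b,2(\eta_j+b)]$ lies in $\mathbb S\cap(0,2]^d$. It contains $J=\prod_j\lfloor\sqrt{1+\eta_j/b}\rfloor\ge1$ disjoint boxes with sides $\sigma_j$, and $\ln(1+J)\ge c\ell(\boldsymbol\eta)$.

Fix $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi=0$ and $\sup|\phi|=1$. Let $u_i$ be $\phi$ rescaled to the $i$th box and multiplied by $H=\epsilon b^{s/2}$. Then $\sum_j\|\mathsf L_ju_i\|\le CH/b$, and so

$$
\mathcal K(u_i,t\mathbf 1)\le CH\min\{1,t/b\}\le C\epsilon t^{s/2}.
$$

Let $f_0(\mathbf x)=R^{-d}\exp(-\sum_jx_j/R)$. Fix $R$ so large that $\|f_0\|$ and $\sum_j\|\mathsf L_jf_0\|$ are at most $L/2$. Then $\mathcal K(f_0,t\mathbf 1)\le Lt^{s/2}/2$, and $f_0\ge c$ on $(0,2]^d$. Because $\mathcal K$ is subadditive, $f_0$ and all $f_0+u_i$ lie in $\mathcal F_s(L)$ for small $\epsilon$. For $s=2$ they also lie in the stated subclass.

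By (7), $n\int u_i^2/f_0\le C\epsilon^2\ell(\boldsymbol\eta)\le\ln(1+J)$ for small $\epsilon$. By (22), $P_0$ and $\bar P$ are then within total variation $1/2$. For any estimator $\tilde f$,

$$
P_0(\|\tilde f-f_0\|_{\mathbb S}\ge H/2)+\bar P(\|\tilde f-f_0\|_{\mathbb S}<H/2)\ge1/2 .
$$

Since $\|u_i\|_{\mathbb S}=H$, the risk of $\tilde f$ is at least $H/8$ at one of the $J+1$ densities. □

#### A.3.3 Proof of Theorem 4

*Proof of (i).* Enlarge the box $B$ of Lemma 4(ii) so that $f$ is positive somewhere in it. Adding the two bounds of Lemma 5 shows that, with probability tending to one,

$$
\|\hat f-f\|_{\mathbb S}\ge c\{\|\mathsf G_{\mathbf b}f-f\|_B+\tau_n\}\ge c(\bar b+\tau_n). \tag{23}
$$

If $\bar b\le b^*$, then $\pi(\mathbf b)\le b^{*d}$ and so $\tau_n\ge cb^*$. This proves (i).

*Necessity in (ii).* By (23), $\bar b+\tau_n=O(b^*)$. This forces $\pi(\mathbf b)\ge cb^{*d}$, and hence $b_j\asymp\tau_n\asymp b^*$ for every $j$. Along a subsequence, $\mathbf b/\bar b\to\mathbf w\in\mathbb O$.

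Choose $C_0$ such that $\Pr(\|\hat f-f\|_{\mathbb S}\le C_0b^*)\ge1/2$ eventually. By Lemma 5(i), $\limsup\|\mathsf G_{\mathbf b}f-f\|_B/b^*\le C_0$ for every box $B$. Lemma 4(i) then gives the first condition in (8). Lemma 5(ii) gives the second, because $c_d$ does not depend on $\mathbf x^0$.

*Proof of (iii) and of sufficiency in (ii).* The bias is $O(b^*)$ by (2). Put $y=\sqrt{\pi(\mathbf x+\mathbf b)}$ and use Lemma 3 with $\omega=\min\{1,y\}$. We have

$$
nv\asymp y\ln n/b^{*2},\qquad \ell\le C\max\{1,y\}\ln n .
$$

Hence $\ell\omega/(nv)\le Cb^{*2}$ on $\mathbb O$, and it remains to check that $\mathbb S\subset\mathbb T$.

If $\boldsymbol\eta\ge\mathbf b$ and $\pi(\boldsymbol\eta)\ge b^{*2}$, then $\omega\ge b^*$ on $\mathbb S$. Thus $nv\omega\asymp\max\{1,y\}\,\omega^2\ln n/b^{*2}\ge c\ell$, which is (a). If $d\le2$, then $y\ge cb^*\kappa$ and $\omega\ge cb^*$ on $\mathbb O$. Thus $nv\omega\ge c\kappa\ge c\ell^{4d+1}$, which is (b). □

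### A.4 Proof of Corollary 1

Theorem 2 with $Y\equiv1$ gives $\|\hat f-f\|_{\mathbb S}=O_p(\delta_n)$. Hence $\hat f/f\to1$ in probability, uniformly on $\mathbb S$. Since

$$
\hat f\cdot(\hat m-m)=(\hat g-g)-m(\hat f-f),
$$

the bound in the corollary is equivalent to (1). Sufficiency follows from Theorem 2. For necessity, use the sequences in A.2.3, with $\eta\to0$ so slowly that $r_n\ge1/\ln n$ eventually. □

### A.5 Proof of Theorem 5

*Proof of (i).* Rescale so that $\mathbf b=\mathbf 1$. For $T\ge1$, let

$$
u=\mathsf P_2g=\mathsf P_{T+1}g-\int_1^T\mathsf P_t\mathsf A\mathsf P_1g\,dt .
$$

By (2), (14) and Lemma 1(ii), $\|g-u\|\le C\beta$ and $\|\mathsf L_ju\|\le C(\|g\|/T+\beta\ln T)$. Take $T=e+\|g\|/\beta$. Since $\mathcal K(g,\mathbf b')\le\|g-u\|+\sum_j\|\mathsf L_ju\|$, the claim follows from (2).

*Proof of (ii).* Choose distinct $t_1,\dots,t_{d-1}\in(1,2)$. Let $\chi$ be a smooth radial function with values in $[0,1]$ that equals $1$ near zero. Take its support so small that the translates by $t_i\mathbf 1$ are disjoint and lie in $(1,2)^d$. For $0\le\epsilon\le1/2$, define

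$$
u_{i,\epsilon}(\mathbf x)=\chi(\mathbf y)(y_i^2-y_d^2)\ln(|\mathbf y|^2+\epsilon),\qquad\mathbf y=\mathbf x-t_i\mathbf 1,
$$

with value zero at $\mathbf y=\mathbf 0$. Interchanging $y_i$ and $y_d$ shows that $\int u_{i,0}=0$. Let $f_0\in C_c^\infty(\mathbb O)$ be a density that is positive on $[1,2]^d$. For small $c_0>0$, the function $f=f_0+c_0\sum_iu_{i,0}$ is a continuously differentiable density.

We have $\|u_{i,\epsilon}-u_{i,0}\|\le\epsilon$. Differentiating, and using that $|\mathbf y|\ln(|\mathbf y|^2+\epsilon)$ is bounded on the support, gives

$$
\mathsf A_{\mathbf b}u_{i,\epsilon}=t_i(b_i-b_d)\,\chi(\mathbf y)\ln(|\mathbf y|^2+\epsilon)+O(\bar b),
$$

uniformly in $\mathbf x$ and $\epsilon>0$. Taking $\mathbf b=\mathbf 1$ and $\epsilon\to0$ shows that $\|\mathsf A_{\mathbf 1}f\|<\infty$. The second condition in (8) holds because the support is compact. Taking $\epsilon=\bar b$ and applying (2) gives the upper bound in (9).

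For the lower bound, let $\mathbf x=t_i\mathbf 1$, let $\boldsymbol\xi$ have density $\mathbb K_{\mathbf x,\mathbf b}$, and put $\mathbf D=\boldsymbol\xi-\mathbf x$. Then $E|\mathbf D|^4\le C\bar b^2$ and $E(D_i^2-D_d^2)=t_i(b_i-b_d)+O(\bar b^2)$. Write $\ln|\mathbf D|^2=\ln\bar b+\ln(|\mathbf D|^2/\bar b)$. The inequalities $y|\ln y|\le1+y^2$ and $1-\chi(\mathbf D)\le C|\mathbf D|^2$ give

$$
(\mathsf G_{\mathbf b}u_{i,0}-u_{i,0})(\mathbf x)=t_i(b_i-b_d)\ln\bar b+O(\bar b).
$$

The other functions $u_{k,0}$ vanish near $\mathbf x$, so they contribute $O(\bar b)$ to the bias there. So does $f_0$, by (5). Since $\max_i|b_i-b_d|\ge(\bar b-\underline b)/2$, every box $B\supset[1,2]^d$ satisfies

$$
\|\mathsf G_{\mathbf b}f-f\|_B\ge c(\bar b-\underline b)\ln(1/\bar b)-C\bar b .
$$

By Lemma 4(ii), the left side is also at least $c\bar b$ when $B$ is large enough. A weighted average of these two bounds gives the lower bound in (9) on $B$, and hence on every $\mathbb S\supset B$.

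*Proof of (iii).* Use (23) with this box. With probability tending to one,

$$
\|\hat f-f\|_{\mathbb S}\ge c\{\bar b+(\bar b-\underline b)\ln(1/\bar b)+\tau_n\}.
$$

The rate $b^*$ forces $\bar b\asymp b^*$, as in A.3.3, and therefore $1-\underline b/\bar b=O(1/\ln n)$.

Now suppose that $\limsup\underline b/\bar b<1$, and put $b^\circ=(n\ln n)^{-2/(4+d)}$. If $\bar b\ge b^\circ$, the middle term is at least $cb^\circ\ln n$. Otherwise $\tau_n\ge cb^\circ\ln n$. Finally, $b^\circ\ln n=b^*(\ln n)^{d/(4+d)}$. □

## References

Adell, J. A., Lekuona, A. (2000). Taylor's formula and preservation of generalized convexity for positive linear operators. *Journal of Applied Probability, 37*, 765–777.

Adell, J. A., Sangüesa, C. (1999). A strong converse inequality for gamma-type operators. *Constructive Approximation, 15*, 537–551.

Bertin, K., Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators. *Journal of Statistical Planning and Inference, 141*, 2287–2297.

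Bertin, K., Rivoirard, V. (2009). Maxiset in sup-norm for kernel estimators. *TEST, 18*, 475–496.

Bouezmarni, T., Scaillet, O. (2005). Consistency of asymmetric kernel density estimators and smoothed histograms with application to income data. *Econometric Theory, 21*, 390–412.

Butzer, P. L., Berens, H. (1967). *Semi-groups of operators and approximation*. New York: Springer.

Chen, S. X. (2000). Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics, 52*, 471–480.

de Leeuw, K., Mirkil, H. (1964). A priori estimates for differential operators in $L_\infty$ norm. *Illinois Journal of Mathematics, 8*, 112–124.

Ditzian, Z., Ivanov, K. G. (1993). Strong converse inequalities. *Journal d'Analyse Mathématique, 61*, 61–111.

Funke, B., Hirukawa, M. (2025). On uniform consistency of nonparametric estimators smoothed by the gamma kernel. *Annals of the Institute of Statistical Mathematics, 77*, 459–489.

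Jiřina, M. (1958). Stochastic branching processes with continuous state space. *Czechoslovak Mathematical Journal, 8*, 292–313.

Knoop, H.-B., Zhou, X.-L. (1994). The lower estimate for linear positive operators (II). *Results in Mathematics, 25*, 315–330.

Knoop, H.-B., Zhou, X.-L. (1995). The lower estimate for linear positive operators, I. *Constructive Approximation, 11*, 53–66.

Latała, R. (1997). Estimation of moments of sums of independent real random variables. *Annals of Probability, 25*, 1502–1513.

Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

Sangüesa, C. (2002). Lower estimates for centered Bernstein-type operators. *Constructive Approximation, 18*, 145–159.

Schilling, R. L., Song, R., Vondraček, Z. (2012). *Bernstein functions: Theory and applications* (2nd ed.). Berlin: De Gruyter.

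Stone, C. J. (1983). Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives. In M. H. Rizvi, J. S. Rustagi, D. Siegmund (eds.), *Recent advances in statistics* (pp. 393–406). New York: Academic Press.

Totik, V. (1994). Approximation by Bernstein polynomials. *American Journal of Mathematics, 116*, 995–1018.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.
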